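# The Reach of Anytime Training with Row-Normalized Spectral Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-free NorMuon (SF-NorMuon) is designed to run indefinitely at a fixed learning rate with weight decay switched on. For Lion, AdamW and Muon, weight decay acts as a norm constraint, which tells us what weights the optimizer can learn. We find the corresponding set for SF-NorMuon. It is the unit ball of an explicit norm that behaves like the $\ell_2\to\ell_4$ operator norm on matrices with small rows. On every smooth convex loss, the returned iterate matches the best matrix in this ball, up to step-size and noise terms. For $m\times n$ weights, the ball cannot be enlarged by more than a factor $\sqrt{n/(n-1)}$. Its radius in the spectral norm grows as $(m/n)^{1/4}$, compared with $(m/n)^{1/2}$ without row normalization. When the minimizer lies outside the ball, averaging need not produce any limit: on strongly convex quadratics, the returned iterate can follow an arbitrary dynamical system in logarithmic time. Changing one scalar in the update recovers the full spectral ball.

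## 1 Introduction

An anytime optimizer should return a useful model whenever it is stopped. Schedule-free methods [2] pursue this goal by averaging a sequence that moves at a constant learning rate. Apte, Deshpande, Kumar, Chakrabarti and Kim [1] combined this idea with the polar update of Muon [3], the row normalization of NorMuon [4], and a rescaling to a fixed root-mean-square (RMS) size [5]. Their method, SF-NorMuon, matches tuned AdamW on language models across training horizons. They also found that long runs require weight decay at the fast iterate.

We write their Algorithm 1 without warmup and with the uniform averaging used in their analysis. The weights are $m\times n$ with $m\ge n\ge2$; row normalization has no effect on wide polar factors. Let $\eta$ be the learning rate, $\lambda$ the weight decay and $\kappa$ the RMS constant. We set $\gamma=\eta\lambda\in(0,1]$ and **measure weights in units of $\kappa\sqrt n/\lambda$**. For $\beta,\mu,\beta_2\in[0,1)$ and $\varepsilon>0$, the method is

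$$
\begin{aligned}
Y_t&=\beta X_t+(1-\beta)Z_t, & M_t&=\mu M_{t-1}+(1-\mu)G_t,\\
P_t&=\operatorname{polar}(M_t), & v_{t,i}&=\beta_2v_{t-1,i}+(1-\beta_2)\|P_{t,i}\|_2^2/n,\\
r_{t,i}&=\sqrt n\,(\sqrt{v_{t,i}}+\varepsilon), & Q_t&=\operatorname{Diag}(r_t)^{-1}P_t,\\
s_t&=\sqrt m/\|Q_t\|_F, & N_t&=s_tQ_t,\\
Z_{t+1}&=(1-\gamma)Z_t-\gamma N_t, & X_{t+1}&=\tfrac{t}{t+1}X_t+\tfrac1{t+1}Z_{t+1}.
\end{aligned}\tag{1}
$$

Here $G_t$ estimates $\nabla f(Y_t)$, $P_{t,i}$ is row $i$ of $P_t$, and $X_t$ is the returned model. We start from $X_1=Z_1$ with $\|Z_1\|_F\le\sqrt m$, $M_1=G_1$ and $v_0=0$. Polar factors are taken from a thin SVD, so their columns are orthonormal.

The stationarity theorem of [1] concerns a simpler method, with neither row normalization nor weight decay. For (1) itself, [1] bounds the Frobenius norm of the iterates and describes its steady state. This leaves open how good the returned model eventually becomes.

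For other optimizers that question has a geometric answer. With weight decay, Lion [6] and AdamW [7] solve problems constrained in $\ell_\infty$. Muon is a Frank–Wolfe method on a spectral ball [8, 9, 10], and it misses targets outside that ball [11]. In our units, the polar step alone corresponds to $\|W\|_{\rm op}\le\sqrt{m/n}$. Row normalization alone corresponds to $\|W\|_{2\to\infty}\le1$, meaning that every row has length at most one. One might expect SF-NorMuon to learn every target in the intersection of these balls.

The closest work on row normalization is by Zhang and Lin [12], who prove a dimension-dependent lower bound on the convergence cost of NorMuon. Aurora [13] addresses the uneven row lengths of tall polar factors, and Parshakova et al. [14] show that Muon can fail on nonsmooth convex losses. Our concern is the outcome of unlimited training on smooth losses:

> *If SF-NorMuon is left running, which weights are its checkpoints guaranteed to match, and do the checkpoints settle at all?*

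We answer both parts.

- **A guarantee for the full method.** We introduce a norm $\|\cdot\|_{\rm N}$ and prove that $X_T$ competes with its unit ball on every smooth convex loss (Theorem 2.1). The ball is governed by the $2\to4$ norm and can be far smaller than the intersection above (Lemma 2.1).
- **A matching lower bound.** Every target with $\|W^\star\|_{\rm N}>\sqrt{n/(n-1)}$ is missed on some strongly convex quadratic (Theorem 3.1). A different choice of $s_t$ restores the spectral ball (Proposition 3.1).
- **Arbitrary behavior outside the ball.** After zero rows are appended to any such target, the checkpoints can be made to follow a prescribed vector field (Theorem 4.1). In particular, their loss can oscillate forever.

## 2 The Weights That SF-NorMuon Can Match

### 2.1 The NorMuon Norm

Write a thin SVD as $M=\sum_j\sigma_ju_ja_j^\top$. Dividing the rows of its polar factor by positive numbers $r_i$ gives

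$$
\langle M,\operatorname{Diag}(r)^{-1}\operatorname{polar}(M)\rangle=\sum_j\sigma_j\Psi(u_j,r),
\qquad \Psi(u,r):=\sum_{i=1}^m\frac{u_i^2}{r_i}.\tag{2}
$$

The row lengths of a polar factor belong to
$$\mathcal R=\{r\in[0,1]^m:\|r\|_2^2\le n\}.$$
Comparing (2) with $\langle M,W\rangle=\sum_j\sigma_ju_j^\top Wa_j$ suggests the definition

$$
\|W\|_{\rm N}:=\sup\left\{\frac{u^\top Wa}{\Psi(u,r)}:\ \|u\|_2=\|a\|_2=1,\ r\in\mathcal R\right\}.\tag{3}
$$

In $\Psi$ we use $0/0=0$ and $c/0=\infty$ for $c>0$. Restricting to positive $r$ does not change the supremum. Write $\|W\|_{2\to p}=\max_{\|a\|_2=1}\|Wa\|_p$.

**Lemma 2.1 (Shape of the ball).** *Formula (3) defines a norm with the following properties.*

*(a) $\max\{\|W\|_{2\to\infty},\sqrt{n/m}\,\|W\|_{\rm op}\}\le\|W\|_{\rm N}\le\|W\|_{\rm op}$. The upper bound is attained if a top left singular vector has at most $n$ nonzero entries.*

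*(b) $\|W\|_{\rm N}\ge\frac12\left(\frac{n-1}{m}\right)^{1/4}\|W\|_{\rm op}$.*

*(c) The norm satisfies*
$$
\tfrac12(n-1)^{1/4}\|W\|_{2\to4}-\sqrt n\,\|W\|_{2\to\infty}
\le\|W\|_{\rm N}\le
\tfrac12n^{1/4}\|W\|_{2\to4}+\sqrt n\,\|W\|_{2\to\infty}.
$$

By (b), the unit ball has spectral radius $O((m/n)^{1/4})$. By (c), matrices with identical rows attain this order.

To see the role of the $2\to4$ norm, stack $j$ copies of a fixed matrix and divide by $j^{1/4}$. As $j\to\infty$, both lower bounds in (a) vanish, so the result lies arbitrarily deep inside both the row ball and the spectral ball. Its $2\to4$ norm is unchanged. In the limit, that norm determines $\|\cdot\|_{\rm N}$ up to a factor $(n/(n-1))^{1/4}$.

### 2.2 An Anytime Guarantee at the Returned Iterate

**Assumption 2.1 (Convexity and smoothness).** The loss $f$ is convex, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm.

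**Assumption 2.2 (Gradient noise).** Conditionally on the past, $G_t$ has mean $\nabla f(Y_t)$ and mean squared Frobenius error at most $\sigma^2$.

Let $\Delta=\max f-\min f$ over the ball $\|W\|_F\le\sqrt m$, and put
$$K=\frac1{1-\beta}+\frac{\log(1+\varepsilon^{-2})}{1-\beta_2}.$$

**Theorem 2.1 (SF-NorMuon competes with the NorMuon ball).** *Under Assumptions 2.1–2.2, for every $T\ge1$ and every $W$ with $\|W\|_{\rm N}\le(1+\varepsilon\sqrt m)^{-1}$,*

$$
\begin{aligned}
\mathbb Ef(X_T)-f(W)\le{}&K\,\frac{\Delta+4Lm\log(eT)}{\gamma T}
+Lm\gamma\Big(2K+\frac6{1-\mu}\Big)\\
&+3\sigma\sqrt m\Big(\sqrt{1-\mu}+\frac1{(1-\mu)T}\Big).
\end{aligned}\tag{4}
$$

The three terms account for the transient, the fixed step size and the noise. No bounded-iterate assumption is needed. The main difficulty is that $s_t$ can fall below one when the buffer $v_t$ lags behind the row lengths. We show that these shortfalls telescope, adapting a logarithmic argument of Xie and Li [7].

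**Corollary 2.1 (Tuned rates).** *Fix $\lambda,\beta,\beta_2,\varepsilon$. The right side of (4) is $\widetilde O(T^{-1/4})$ for $\gamma=T^{-3/4}$ and $1-\mu=T^{-1/2}$. If $\sigma=0$, it is $\widetilde O(T^{-1/2})$ for $\gamma=T^{-1/2}$ and fixed $\mu$.*

## 3 Necessity of the Norm Condition

Definition (3) lets the row lengths $r$ vary independently of the direction $u$. This costs almost nothing. A gradient can be dominated by one singular direction while its other $n-1$ directions, however weak, set the row lengths of its polar factor.

**Theorem 3.1 (Every target outside the ball can be missed).** *Suppose*
$$0<\chi<1-\frac{\sqrt{n/(n-1)}}{\|W^\star\|_{\rm N}}.$$
*There are a strongly convex quadratic $f$ with minimum $f(W^\star)=0$ and a neighborhood of the origin with the following property. For every $\beta,\mu,\beta_2\in[0,1)$, all sufficiently small $\gamma,\varepsilon$, and every initialization in that neighborhood, (1) with exact gradients satisfies*
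$$f(X_t)\ge\chi^2f(0)\qquad\text{for all }t.$$

Conversely, every such quadratic has $f(cW^\star)=(1-c)^2f(0)$, so Theorem 2.1 applies with a multiple of $W^\star$. Let $t\to\infty$ and then $\gamma,\varepsilon\to0$. Over quadratics minimized at $W^\star\neq0$, the worst-case fraction of the loss that remains lies between

$$
\left(1-\frac{\sqrt{n/(n-1)}}{\|W^\star\|_{\rm N}}\right)_+^2
\quad\text{and}\quad
\left(1-\frac1{\|W^\star\|_{\rm N}}\right)_+^2.\tag{5}
$$

For the stacked matrices of Section 2.1, this fraction can be arbitrarily close to one, even though the target is deep inside both the row ball and the spectral ball.

The failure can be traced to the scalar $s_t$. By (2), $-Q_t$ is a descent direction for the linear model given by $M_t$. After RMS matching, however, it may descend too slowly to overcome weight decay. We can instead require as much predicted descent as the plain polar step provides, in the spirit of grafting [15]:

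$$
s_t'=\max\left\{s_t,\ \sqrt{\frac mn}\,\frac{\langle M_t,P_t\rangle}{\langle M_t,Q_t\rangle}\right\},\tag{6}
$$

with $s'_t=s_t$ if $M_t=0$. This keeps the row-normalized direction and needs no additional buffer.

**Proposition 3.1 (Recovering the spectral ball).** *Under Assumptions 2.1–2.2, use either $N_t=\sqrt{m/n}\,P_t$ or $N_t=s'_tQ_t$ in (1). Then (4) holds for every $W$ with $\|W\|_{\rm op}\le\sqrt{m/n}$, with $m$ replaced by $D^2$ in (4) and in the definition of $\Delta$. Here $D=\sqrt m$ in the first case and $D=(1+\varepsilon\sqrt n)m/\sqrt{n(1-\beta_2)}$ in the second.*

Table 1 compares the three updates at the $3072\times768$ shape of the MLP input matrices in the smaller model of [1].

| Update | Guaranteed ball | Worst-case fraction of loss left |
|---|---|---|
| No row normalization | $\lVert W\rVert_{\rm op}\le\sqrt{m/n}$ | $0$ |
| SF-NorMuon | $\lVert W\rVert_{\rm N}\le1$ | between $0.249$ and $0.25$ |
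| SF-NorMuon with (6) | $\lVert W\rVert_{\rm op}\le\sqrt{m/n}$ | $0$ |

*Table 1. Limits in the sense of (5) when $W^\star$ consists of four stacked copies of $I_{768}$. This target has unit rows, and $\|W^\star\|_{\rm N}=\|W^\star\|_{\rm op}=2$ by Lemma 2.1(a).*

## 4 Long Horizon Dynamics Outside the Ball

When Muon cannot reach the minimizer of a convex loss, it still solves a convex constrained problem. SF-NorMuon has no such description, although its returned iterate takes steps of size $O(1/t)$.

**Theorem 4.1 (Arbitrary dynamics on strongly convex quadratics).** *Let $W^\star\in\mathbb R^{m_0\times n}$, $m_0\ge n$, satisfy $\|W^\star\|_{\rm N}>\sqrt{n/(n-1)}$. Let $F$ be a bounded Lipschitz vector field on $\mathbb R^d$ with $\langle F(x),x\rangle<0$ on the unit sphere. Fix $\beta\in(0,1)$ and $\delta>0$.*

*There exist a strongly convex quadratic $f$ whose minimizer is $W^\star$ with zero rows appended, a linear map $\mathcal L$ into $\mathbb R^d$, constants $\alpha,c_1>0$ and $c_0$, and a nonempty open set of initializations with the following property. For every $\mu,\beta_2\in[0,1)$ and all sufficiently small $\gamma,\varepsilon$, run (1) with exact gradients and set $x_t=\mathcal L(X_t)$. Then there is a time $t_0$ such that $\|x_t\|_2\le\delta$ for $t\le t_0$, and*

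$$
x_{t+1}=x_t+\frac\alpha t\big(F(x_t)+e_t\big),\qquad\|e_t\|_2\le\delta\quad\text{for all }t\ge t_0.\tag{7}
$$

*Moreover, the loss follows the first coordinate:*

$$
\limsup_{t\to\infty}\left|\frac{f(X_t)-c_0}{c_1}-x_t^{(1)}\right|\le\delta.\tag{8}
$$

Equation (7) is a perturbed Euler scheme for $\dot x=F(x)$ in the time variable $\alpha\log t$. In the proof, each appended row acts as a neuron with activation $(1+x^2)^{-1/2}$, and the Hessian connects these neurons into a recurrent network. Approximating flows by such networks is an idea of Funahashi and Nakamura [16]. Convexity does not restrict the connections, because each row receives its input in one column direction and gives its output in another. The condition $\beta>0$ feeds the running average back into this network.

**Corollary 4.1 (Checkpoints that never settle).** *For every $W^\star$ and $\beta$ as in Theorem 4.1, $f$ can be chosen so that $\limsup_tf(X_t)-\liminf_tf(X_t)\ge c$ for all sufficiently small $\gamma,\varepsilon$, with $c>0$ independent of both.*

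If $\|W^\star\|_{\rm op}\le\sqrt{m_0/n}$, both methods of Proposition 3.1 reach excess loss $O(\gamma)$ on this same quadratic.

## 5 Limitations

These are worst-case results for one weight matrix, a convex loss, exact polar factors and no warmup. The counterexamples use nearly rank-one gradients, on which a few Newton–Schulz steps can differ substantially from the exact polar factor. The speed and loss amplitude in Theorem 4.1 may be very small. We leave a gap of $\sqrt{n/(n-1)}$ in the radius, which is below $1.0007$ at $n=768$. We ran no experiments, so the practical value of (6) is untested. Our results do not contradict the speedup from row normalization reported in [1].

## 6 Conclusion

Row normalization, RMS matching and weight decay together determine what SF-NorMuon can be guaranteed to learn. Up to a factor $1+O(1/n)$, the answer is the unit ball of $\|\cdot\|_{\rm N}$. For a minimizer outside it, the method can stall or keep moving forever, even on a strongly convex quadratic. A natural next step is to estimate this norm on trained layers and to compare (6) with RMS matching in long runs.

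---

# Technical Appendices

- Appendix A proves the geometric estimates of Lemma 2.1.
- Appendix B proves Theorem 2.1 and Proposition 3.1.
- Appendix C proves Theorem 3.1.
- Appendix D proves Theorem 4.1 and Corollary 4.1.

Throughout, $g_t=\nabla f(Y_t)$, and $|\cdot|$ denotes the Euclidean norm of a vector.

## A Geometry of the NorMuon Norm

*Proof of Lemma 2.1.* **(a)** For unit $u$ we have $\Psi(u,r)\ge1$, which gives the upper bound. If $u$ has at most $n$ nonzero entries, taking $r$ to be the indicator of its support gives $\Psi=1$. This proves the equality case and, with coordinate vectors $u$, the first lower bound. The constant choice $r_i=\sqrt{n/m}$ gives the second. Thus (3) is a finite, positive definite supremum of seminorms, hence a norm.

**(b)** We first show that, for $x=Wa$ with $|a|=1$,

$$
\|W\|_{\rm N}\ge\frac12\Big(\sum_ir_ix_i^2\Big)^{1/2}
\quad\text{whenever }r\in[0,1]^m,\ |r|^2\le n-1.\tag{9}
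$$

Let $q=(\sum_ir_ix_i^2)^{1/2}$, which we may assume positive, and set $u_i=r_ix_i/q$. Then $|u|\le1$, $\Psi(u,r)=1$ and $\langle u,x\rangle=q$. Increase $|u_1|$, keeping $u_1x_1\ge0$, until $|u|=1$, and replace $r_1$ by $1$. Now $r\in\mathcal R$, $\Psi(u,r)\le2$ and $\langle u,x\rangle\ge q$. This proves (9). Taking $r_i=\sqrt{(n-1)/m}$ gives (b).

**(c)** Let $x=Wa$ attain the $2\to4$ norm, and put $q=(n-1)^{1/4}\|x\|_4$. If $q\le\sqrt n\|x\|_\infty$, the claimed lower bound is nonpositive. Otherwise $r_i=(n-1)x_i^2/q^2$ is allowed in (9) and gives $\|W\|_{\rm N}\ge q/2$.

For the upper bound, scale $W$ so that the claimed bound equals one. Take any unit $u,a$, any positive $r\in\mathcal R$, and $x=Wa$. Split $u_ix_i=(1-r_i)u_ix_i+r_iu_ix_i$, and use $u_ix_i\le u_i^2/r_i+r_ix_i^2/4$ in the first part:
$$
u_ix_i\le\frac{u_i^2}{r_i}-u_i^2+\frac{r_ix_i^2}4+r_i|u_i|\,\|x\|_\infty.
$$
Summing and applying Cauchy–Schwarz gives
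$$
\langle u,x\rangle\le\Psi(u,r)-1+\Big(\tfrac12n^{1/4}\|x\|_4\Big)^2+\sqrt n\|x\|_\infty\le\Psi(u,r).\qquad\square
$$

## B Guarantees at the Returned Iterate

### B.1 Bounds for General Update Directions

In this subsection the directions $N_t$ are arbitrary, subject to $\|Z_1\|_F,\|N_t\|_F\le D$. All iterates then lie in the Frobenius ball of radius $D$. Let $\Delta_D=\max f-\min f$ over that ball.

**Lemma B.1 (Movement and tracking).** *We have $\|Y_{t+1}-Y_t\|_F\le2\gamma D$ and*

$$
\frac1T\sum_{t=1}^T\mathbb E\|M_t-g_t\|_F\le\frac{2LD\gamma}{1-\mu}+\sigma\Big(\sqrt{1-\mu}+\frac1{(1-\mu)T}\Big).
$$

*With exact gradients, $\|M_t-g_t\|_F\le2LD\gamma/(1-\mu)$ for every $t$.*

*Proof.* Each step of $Z$ has length at most $2\gamma D$. Since $X_t$ is the mean of $Z_1,\dots,Z_t$, the same bound holds for $X_{t+1}-X_t=(Z_{t+1}-X_t)/(t+1)$, and hence for the steps of $Y$.

The buffer $M_t$ is a convex combination of $G_1,\dots,G_t$ whose mean age is at most $\mu/(1-\mu)$. The same combination of exact gradients is therefore within $2LD\gamma/(1-\mu)$ of $g_t$. The noise terms are martingale differences, so their combination has expected norm at most $\sigma\mu^{t-1}+\sigma\sqrt{1-\mu}$. Average over $t$. $\square$

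**Lemma B.2 (Reduction to alignment).** *For every $W$,*

$$
f(X_T)-f(W)\le\frac{\Delta_D+4LD^2\log(eT)}{(1-\beta)\gamma T}+\frac{2LD^2\gamma}{1-\beta}-\frac1T\sum_{t=1}^T\langle g_t,N_t+W\rangle.
$$

*Proof.* We begin with the online-to-batch argument of [2]. Set $X_0=X_1$. Convexity and $(t-1)(X_t-X_{t-1})=Z_t-X_t$ give
$$
\begin{aligned}
tf(X_t)-(t-1)f(X_{t-1})-f(W)
&\le\langle\nabla f(X_t),Z_t-Y_t\rangle+\langle g_t,Y_t-W\rangle\\
&\le\langle g_t,Z_t-W\rangle.
\end{aligned}
$$
The last step uses monotonicity of $\nabla f$ and $Z_t-Y_t=\frac\beta{1-\beta}(Y_t-X_t)$. Summing,
$$
T\big(f(X_T)-f(W)\big)\le\sum_t\langle g_t,Z_t+N_t\rangle-\sum_t\langle g_t,N_t+W\rangle.
$$

To bound the first sum, use
$$\gamma(1-\beta)(Z_t+N_t)=-(Y_{t+1}-Y_t)+\beta(X_{t+1}-X_t).$$
Smoothness and convexity give
$$
\begin{aligned}
-\langle g_t,Y_{t+1}-Y_t\rangle&\le f(Y_t)-f(Y_{t+1})+2LD^2\gamma^2,\\
\langle g_t,X_{t+1}-X_t\rangle&\le f(X_{t+1})-f(X_t)+\frac{4LD^2}{t+1}.
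\end{aligned}
$$
The second line uses $\|g_t-\nabla f(X_t)\|_F\le2LD$ and $\|X_{t+1}-X_t\|_F\le2D/(t+1)$. The function values telescope to
$$(1-\beta)f(X_1)+\beta f(X_{T+1})-f(Y_{T+1})\le\Delta_D.$$
Dividing by $\gamma(1-\beta)T$ completes the proof. $\square$

### B.2 Proof of Theorem 2.1

Take $D=\sqrt m$. Lemma 2.1(a) gives $\|W\|_F\le D$.

*Alignment.* We have $nv_{t,i}\le1$ and $\sum_inv_{t,i}\le n$. Hence $r_t/(1+\varepsilon\sqrt m)\in\mathcal R$. By (2), (3) and the hypothesis on $W$,

$$
\langle M_t,Q_t\rangle\ge|\langle M_t,W\rangle|.\tag{10}
$$

Let $\tilde s_t=\max\{0,(3-s_t^{-2})/2\}$. The tangent inequality $q^{-1/2}\ge(3-q)/2$ shows that $\tilde s_t\le s_t$. Also $|1-\tilde s_t|\le1$. With $\pi_t=|\langle g_t,W\rangle|$, inequality (10) gives

$$
\begin{aligned}
-\langle g_t,N_t+W\rangle
&\le(1-\tilde s_t)|\langle M_t,W\rangle|+2D\|M_t-g_t\|_F\\
&\le(1-\tilde s_t)\pi_t+3D\|M_t-g_t\|_F.
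\end{aligned}\tag{11}
$$

*The lag of the buffer.* Put $w_{t,i}=v_{t,i}+\varepsilon^2$. Then
$$
|Q_{t,i}|^2\le\frac{|P_{t,i}|^2/n+\varepsilon^2}{w_{t,i}}
=1+\frac{\beta_2}{1-\beta_2}\Big(1-\frac{w_{t-1,i}}{w_{t,i}}\Big)
\le1+\frac{\beta_2}{1-\beta_2}\log\frac{w_{t,i}}{w_{t-1,i}}.
$$
Define $E_t=\frac1m\sum_i\log(w_{t,i}/\varepsilon^2)$. Then $E_0=0$ and $0\le E_t\le\bar E:=\log(1+\varepsilon^{-2})$. Averaging the last display over rows gives
$$
1-\tilde s_t\le\frac{s_t^{-2}-1}2\le\frac{\beta_2}{2(1-\beta_2)}(E_t-E_{t-1}).
$$

Lemma B.1 gives $|\pi_{t+1}-\pi_t|\le2Lm\gamma$. Convexity, applied at $0$ and $\pm W$, gives $|\langle\nabla f(0),W\rangle|\le\Delta$, so $\pi_T\le\Delta+Lm$. Since $\pi_t\ge0$, summation by parts yields

$$
\sum_{t=1}^T(1-\tilde s_t)\pi_t\le\frac{\bar E}{2(1-\beta_2)}\big(\Delta+Lm+2Lm\gamma T\big).\tag{12}
$$

Insert (11) and (12) into Lemma B.2, take expectations, and apply Lemma B.1. Using $\gamma\le1$ gives (4). Corollary 2.1 follows by substitution. $\square$

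### B.3 Proof of Proposition 3.1

The bound $\|N_t\|_F\le D$ is immediate for the first update. For the second, (2) gives $\langle M_t,Q_t\rangle\ge\|M_t\|_*/(1+\varepsilon\sqrt n)$, where $\|\cdot\|_*$ is the nuclear norm. The recursion for $v_t$ gives $\|Q_t\|_F^2\le m/(1-\beta_2)$. Together these imply $\|N_t\|_F\le D$.

Both updates satisfy
$$\langle M_t,N_t\rangle\ge\sqrt{m/n}\,\|M_t\|_*\ge|\langle M_t,W\rangle|.$$
Since $\|W\|_F\le\sqrt m\le D$, we obtain $-\langle g_t,N_t+W\rangle\le2D\|M_t-g_t\|_F$. Apply Lemmas B.1 and B.2. $\square$

## C Quadratics on Which SF-NorMuon Stalls

Call a matrix $G$ *regular* if it has full column rank and no zero row. For such $G$, let $\mathcal N(G)$ be the matrix $G(G^\top G)^{-1/2}$ with each row scaled to unit length. The map $\mathcal N$ is smooth, odd and invariant under positive scaling.

**Lemma C.1 (Small steps).** *Let $f$ be quadratic, and let $\nabla f$ be regular on a compact set $\Omega$. Run (1) with exact gradients and sufficiently small $\gamma,\varepsilon$. If $Y_1,\dots,Y_t\in\Omega$, then*
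$$N_t=\mathcal N(g_t)+O(\gamma+\varepsilon).$$
*The constants depend on $f,\Omega,\mu,\beta_2$, but not on $t$.*

*Proof.* On a compact neighborhood of $\nabla f(\Omega)$, the polar map is Lipschitz and its row lengths are bounded away from zero. By Lemma B.1, for $s\le t$,
$$P_s=\operatorname{polar}(g_t)+O\big(\gamma(1+t-s)\big).$$
Taking the geometrically weighted average of squared row lengths,
$$\frac{nv_{t,i}}{1-\beta_2^t}=|\operatorname{polar}(g_t)_i|^2+O(\gamma).$$
Thus $(1-\beta_2^t)^{1/2}Q_t=\mathcal N(g_t)+O(\gamma+\varepsilon)$. Since $\|\mathcal N(g_t)\|_F=\sqrt m$, rescaling to this norm proves the claim. $\square$

**Lemma C.2 (Realizing the row lengths).** *Under the hypothesis of Theorem 3.1, there are a regular $U\in\mathbb R^{m\times n}$ with orthonormal columns and a unit vector $a$ such that $u=Ua$ and $W^\circ=\mathcal N(U)$ satisfy*
$$0<u^\top W^\circ a<(1-\chi)\,u^\top W^\star a.$$

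*Proof.* Choose unit $u,a$ and positive $r\in\mathcal R$ with
$$(1-\chi)u^\top W^\star a>\sqrt{n/(n-1)}\,\Psi(u,r).$$
Choose $\ell\in[0,1]^m$ with $\ell_i\ge\frac{n-1}nr_i^2$ and $\sum_i\ell_i=n-1$. By Horn's theorem [17], every vector in $[0,1]^m$ with integer sum is the diagonal of a real orthogonal projection. Take such a projection for $\ell$; its rank is $n-1$.

Choose an $n$-dimensional subspace containing both its range and $u$. Let $U$ be an orthonormal basis of this subspace with $Ua=u$. Enlarging the range of a projection cannot decrease its diagonal, so $|U_i|^2\ge\ell_i>0$. Therefore
$$
0<u^\top W^\circ a=\sum_i\frac{u_i^2}{|U_i|}\le\sqrt{\frac n{n-1}}\,\Psi(u,r).\qquad\square
$$

For $\tau>0$, define

$$
\Sigma=aa^\top+\tau^2(I-aa^\top),\qquad B=U\Sigma,\qquad\vartheta_0=\langle B,W^\star-W^\circ\rangle.\tag{13}
$$

The matrix $B$ is regular, and $\mathcal N(B)=W^\circ$. As $\tau\to0$, we have $B\to ua^\top$, so $\vartheta_0$ tends to a positive limit.

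*Proof of Theorem 3.1.* Let $\vartheta(W)=\langle B,W^\star-W\rangle$. By Lemma C.2, we can fix a small $\tau$ and a number $\vartheta_1$ with
$$\chi\vartheta(0)<\vartheta_1<\vartheta_0<\vartheta(0).$$
Set
$$
f(W)=\tfrac12\vartheta(W)^2+\tfrac\nu2\|W-W^\star\|_F^2,\qquad
\Omega=\{W:\|W\|_F\le\sqrt m,\ \vartheta(W)\ge\vartheta_1\}.
$$
The set $\Omega$ is compact and convex, and it contains a neighborhood of the origin. On it,
$$-\nabla f(W)=\vartheta(W)B+\nu(W^\star-W).$$
For small $\nu>0$, this matrix is regular and its image under $\mathcal N$ is $W^\circ+O(\nu)$, uniformly on $\Omega$. Fix $\nu$ so small that
$$\vartheta\big(\mathcal N(-\nabla f)\big)\ge\frac{\vartheta_0+\vartheta_1}2\ \text{ on }\Omega,
\qquad\frac{\vartheta_1^2}2\ge\chi^2f(0).$$

Suppose all iterates up to time $t$ lie in $\Omega$. For small $\gamma,\varepsilon$, Lemma C.1 and $\|N_t\|_F=\sqrt m$ give $-N_t\in\Omega$. Convexity then puts $Z_{t+1},X_{t+1},Y_{t+1}$ in $\Omega$. By induction, $f(X_t)\ge\vartheta_1^2/2\ge\chi^2f(0)$ for all $t$. $\square$

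## D Embedding a Dynamical System

### D.1 Choosing the Network

Decrease $\delta$ so that $\delta<1/2$ and $\langle F(x),x\rangle\le-2\delta$ whenever $1-\delta\le|x|\le1$. Let $\ell$ be a Lipschitz constant of $F$, and set
$$
S=1+\sup|F|,\qquad H=\frac1\beta\Big(\frac{12S}\delta+\log\frac{8S}\delta\Big),\qquad t_0=\lceil H/\gamma\rceil.
$$
Fix $\alpha>0$ with $\alpha S\max\{S,\ell,H\}\le\delta/4$.

Let $\phi(x)=(1+x^2)^{-1/2}$, applied entrywise. For any continuous nonpolynomial activation $\phi$, linear combinations of functions $y\mapsto\phi(\langle p,y\rangle+b)$ are uniformly dense in the continuous functions on a compact set [18]. We can therefore choose $A\in\mathbb R^{k\times d}$, $b\in\mathbb R^k$ and $C\in\mathbb R^{d\times k}$ such that

$$
|C\phi(Ay+b)-y-\alpha\beta F(y)|\le\alpha\beta\delta/8\qquad(|y|\le2).\tag{14}
$$

We can also arrange, for some $h_0$ and some $h_1>0$, that

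$$
|\mathbf 1^\top\phi(Ay+b)-h_0+h_1y^{(1)}|\le h_1\delta/4\qquad(|y|\le2).\tag{15}
$$

To do so, append $j$ copies of the unit $\phi(1+\zeta y^{(1)})$, with zero columns in $C$. Take $h_0=j\phi(1)$ and $h_1=j\zeta|\phi'(1)|$. The error in (15) is at most the original number of units plus $O(j\zeta^2)$. Choosing $\zeta$ small and then $j$ large gives (15). From now on, $k$ counts all units and $m=m_0+k$.

### D.2 Realizing the Network with a Quadratic

Apply Lemma C.2 to $W^\star$ with any admissible $\chi$, and use the notation (13). Choose a unit vector $a'\perp a$. Split $W\in\mathbb R^{m\times n}$ into its first $m_0$ rows $W'$ and its last $k$ rows $W''$. Define the linear maps
$$w(W)=W''a,\qquad w'(W)=W''a',\qquad\mathcal L(W)=Cw(W).$$
For $0<\omega\le\tau$ and $\nu>0$, set

$$
\begin{aligned}
\vartheta(W)&=\langle B,W^\star-W'\rangle-\omega(\mathbf 1^\top w+\tau^2b^\top w'),\\
f(W)&=\tfrac12\vartheta(W)^2+\tfrac12\omega\tau\vartheta_0\,|w-\tau(AC)^\top w'|^2+\tfrac\nu2\|W-(W^\star;0)\|_F^2.
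\end{aligned}
$$

This is a strongly convex quadratic minimized at $(W^\star;0)$. We work on the compact convex set
$$\Omega=\{W:\|W\|_F\le\sqrt m,\ \|W'-W^\circ\|_F\le\tau\}.$$
We initialize in the interior of $\Omega$ with $|\mathcal L(Z_1)|<\delta/2$. This open set contains $(W^\circ;0)$. Write $y_t=\mathcal L(Y_t)$ and $z_t=\mathcal L(Z_t)$.

**Lemma D.1.** *For every $\iota>0$, we can choose $\tau,\omega,\nu$ so that, for all sufficiently small $\gamma,\varepsilon$,*

$$
|w(-N_t)-\phi(Ay_t+b)|\le\iota\quad\text{for all }t,\tag{16}
$$

$$
\limsup_{t\to\infty}\left|\frac{\vartheta_0^2/2-f(X_t)}{\omega\vartheta_0}-\mathbf 1^\top w(X_t)\right|\le\iota.\tag{17}
$$

*Proof.* All estimates are uniform on $\Omega$. Constants in $O_\tau$ may depend on $\tau$, while those in $O$ do not. In particular, $\vartheta=\vartheta_0+O(\tau)$.

First take $\nu=0$ and let $G=-\nabla f(W)$. The upper block of $G$ is $\vartheta U\Sigma$. Row $i$ of its lower block is
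$$
G''_i=\omega\big[\vartheta+O(\tau)\big]a^\top+\omega\tau^2\big[\vartheta b_i+\vartheta_0(ACw)_i+O(\tau)\big]a'^\top.
$$
Consequently,
$$
G''_i\Sigma^{-1}=\omega\vartheta_0\big[a+(A\mathcal L(W)+b)_i\,a'+O(\tau)\big]^\top.
$$
For small $\tau$, the matrix $G$ is regular. Moreover, $G^\top G=\vartheta^2\Sigma^2+O(\omega^2)$, so
$$(G^\top G)^{-1/2}=\vartheta^{-1}\Sigma^{-1}\big(I+O_\tau(\omega^2)\big).$$
Normalizing the rows of $G(G^\top G)^{-1/2}$ now gives

$$
\mathcal N(G)'=W^\circ+O_\tau(\omega^2),\qquad
w(\mathcal N(G))=\phi(A\mathcal L(W)+b)+O(\tau)+O_\tau(\omega^2).\tag{18}
$$

Choose $\tau$ small, and then $\omega$ small. Next choose $\nu>0$ so small that the gradient remains regular and both $f$ and $\mathcal N(-\nabla f)$ change by at most $\omega^2$ on $\Omega$. Finally, take $\gamma,\varepsilon$ so small that the error in Lemma C.1 is at most $\omega^2$.

As long as the iterates lie in $\Omega$, the first part of (18) puts $-N_t$ in $\Omega$. By convexity and induction, they never leave it. The second part of (18) then gives (16).

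Summing $Z_s+N_s=(Z_s-Z_{s+1})/\gamma$ gives

$$
X_t=-\frac1t\sum_{s=1}^tN_s+O\Big(\frac1{\gamma t}\Big).\tag{19}
$$

Hence $X_t'=W^\circ+O_\tau(\omega^2)$ for large $t$. Substituting into $f$,
$$
f(X_t)=\tfrac12\vartheta_0^2-\omega\vartheta_0\mathbf 1^\top w(X_t)+O(\omega\tau)+O_\tau(\omega^2).
$$
Since $\vartheta_0$ stays bounded away from zero as $\tau\to0$, this proves (17). $\square$

### D.3 Proof of Theorem 4.1

Apply Lemma D.1 with $\|C\|_{\rm op}\iota\le\alpha\beta\delta/8$ and $(1+\sqrt k)\iota\le h_1\delta/2$. Put $d_t=(z_t-x_t)/\alpha$, so that $d_1=0$ and $y_t=z_t-\alpha\beta d_t$.

*The recursion.* Suppose that $|x_s|\le1$ and $|d_s|\le S$ for all $s\le t$. Then $|y_t-x_t|\le\alpha S$, and (14) and (16) give
$$
\mathcal L(-N_t)=y_t+\alpha\beta\big(F(x_t)+\xi_t\big),\qquad|\xi_t|\le\delta/4+\ell\alpha S\le\delta/2.
$$
Applying $\mathcal L$ to (1) yields

$$
d_{t+1}=\frac t{t+1}\Big[(1-\gamma\beta)d_t+\gamma\beta\big(F(x_t)+\xi_t\big)\Big],
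\qquad x_{t+1}=x_t+\frac\alpha td_{t+1}.\tag{20}
$$

Thus $|d_{t+1}|\le S\min\{1,\gamma t\}$, and each step of $x$ has length at most $\alpha S\gamma$. Up to time $t_0$, the norm of $x$ is therefore at most $\delta/2+\alpha SH\le\delta$.

*Tracking the field.* Let $e_t=d_{t+1}-F(x_t)$, so that $|e_t|\le2S$. For $t\ge2$, we have $|F(x_t)-F(x_{t-1})|\le2S/t$. Hence (20) gives
$$
|e_t|\le(1-\gamma\beta)|e_{t-1}|+\frac{\gamma\beta\delta}2+\frac{3S}t.
$$
Once $t\ge12S/(\gamma\beta\delta)$, the last two terms total at most $3\gamma\beta\delta/4$. A further $(\gamma\beta)^{-1}\log(8S/\delta)$ steps reduce the contribution of the earlier error to $\delta/4$. Thus $|e_t|\le\delta$ for $t\ge t_0$.

*Closing the induction.* Let $t\ge t_0$. If $|x_t|\le1-\delta$, the bound on the step gives $|x_{t+1}|\le1$. Otherwise,
$$
|x_{t+1}|^2\le|x_t|^2-\frac{2\alpha\delta}t+\frac{\alpha^2S^2}{t^2}\le|x_t|^2.
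$$
The induction continues for all $t$, which proves (7).

*The loss.* Since $x_t$ is the mean of $z_1,\dots,z_t$,
$$\Big|\frac1t\sum_{s\le t}y_s-x_t\Big|\le\alpha S\le\delta/4.$$
Combining this with (15), (16) and (19) gives
$$
\limsup_{t\to\infty}\big|\mathbf 1^\top w(X_t)-h_0+h_1x_t^{(1)}\big|\le h_1\delta/2+\sqrt k\,\iota.
$$
Together with (17), this proves (8) for $c_0=\vartheta_0^2/2-\omega\vartheta_0h_0$ and $c_1=\omega\vartheta_0h_1$. $\square$

### D.4 Proof of Corollary 4.1

Let $d=2$ and $p=(1/4,0)$, and let $J$ be rotation by a right angle. On $|x|\le2$, take
$$F(x)=\big(\tfrac14-|x-p|\big)(x-p)+J(x-p),$$
and extend it to a bounded Lipschitz field. On the unit circle, $\langle F(x),x\rangle\le-\frac12\cdot\frac34+\frac14<0$.

The origin lies inside the annulus $1/8\le|x-p|\le3/8$. On both boundary circles, $F$ points strictly into the annulus, and its angular speed about $p$ is one. For small $\delta$ and $\gamma$, the sequence (7) therefore stays in the annulus, and its angle increases by at least $\alpha/(2t)$ at step $t\ge t_0$.

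Since $\sum_t1/t=\infty$ and the steps tend to zero, $\limsup_tx_t^{(1)}\ge3/8$ and $\liminf_tx_t^{(1)}\le1/8$. By (8), the upper and lower limits of the loss differ by at least $c_1(1/4-2\delta)>0$. $\square$
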